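\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Bounded Multipliers and the Memory Cost of Stability in Energy Harvesting Communication Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much memory a controller needs to stabilize a network at distance $\epsilon$ from capacity, when it knows no rates and cannot read the length of a long queue. We propose a backpressure policy whose multipliers lie in a finite set that does not depend on $\epsilon$. A multiplier is reset when its queue runs short, and is otherwise raised by long runs of heads of a coin. Given large enough batteries, the policy stabilizes every multihop network with finitely many actions and environment states, under stationary ergodic inputs with slack $\epsilon$ and a known bound on their averaging time. For unit-rate links without interference, a variant approaches the exact capacity region with batteries of any size. With i.i.d.\ inputs and one fair coin, the policy uses $\log_2\log(1/\epsilon)+O(1)$ bits. We prove a matching lower bound on a two-queue multirate network, where consequently no finite-state controller is throughput optimal. Finally, for a fading link with a unit battery, the optimal memory rises to $\log_2(1/\epsilon)+O(1)$ bits. The constants in the general upper bound depend on the network and are very large.
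\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, backpressure, routing, scheduling, finite memory.
\end{IEEEkeywords}

\section{Introduction}

Devices powered by Energy Harvesting (EH) can operate indefinitely, but they store little energy and little state. The standard way to route and schedule their traffic is the backpressure algorithm \cite{te92}, which can be read as a dual descent method with the queue lengths as Lagrange multipliers. These multipliers are unbounded, whereas a battery is finite. Every EH version of backpressure has to reconcile the two.

The policies of \cite{ggt,hn,huang} do so through admission control, with multipliers whose range grows as the optimality gap shrinks. Calvo-Fullana, Ant\'on-Haro, Matamoros and Ribeiro \cite{source} set a more demanding goal. They aim to carry all the offered traffic, under merely ergodic inputs, with multipliers confined to a range that does not grow with the load. To this end, they reset a multiplier whenever it exceeds a threshold. For integer inputs the resulting controller has finitely many states. As we show in Remark~\ref{rem:source}, this particular reset can be unstable. It nevertheless raises a basic question: can bounded multipliers stabilize a network arbitrarily close to capacity, and how much memory does any controller need to do so?

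Several lines of work bear on this question. The policy in \cite{sn} uses finite packet buffers, but it keeps unbounded counters and drops packets. In \cite{vl}, approximate multipliers are shown to suffice when they stay close to the exact ones. Closest to our setting are \cite{te94} and \cite{mgk}. They give throughput-optimal policies that only see which queues are empty, for special single-hop conflict graphs, and \cite{mgk} leaves the extension to general networks open. The memory needed for stability is studied in \cite{gtz} for load balancing, as a function of the number of servers. We know of no earlier tight bound in terms of the distance $\epsilon$ to capacity.

In this paper, we obtain such a bound. Section~\ref{sec:model} presents a model that allows multihop routing, interference and fading, with finitely many actions and environment states. Section~\ref{sec:alg} introduces Reset Backpressure with Energy Harvesting (RBP-EH). It reverses the rule of \cite{source}: a multiplier is reset when its queue is nearly \emph{empty}. Otherwise, it climbs a fixed finite ladder, each step being much rarer than the previous one.

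Section~\ref{sec:stab} contains the guarantees. If the batteries are large enough, RBP-EH is stable for all stationary ergodic inputs that satisfy the average data and energy constraints with slack $\epsilon$. Its single parameter depends on $\epsilon$ and on how fast the inputs average out, while the multiplier values depend on neither. In the model of \cite{source}, a variant approaches the exact capacity region for every battery size. For i.i.d.\ inputs, the whole controller needs $\log_2\log(1/\epsilon)+O(1)$ bits. This is exponentially less than storing one queue length of order $1/\epsilon$.

Section~\ref{sec:mem} gives two converses. First, on a network with two queues and three rate pairs, every fair-coin controller with the same observations needs $\log_2\log(1/\epsilon)-O(1)$ bits. No finite-state controller is throughput optimal there, even if it also sees the arrivals. Second, approaching the capacity of one fading link with a unit battery takes $\log_2(1/\epsilon)+O(1)$ bits. Hence the result for small batteries cannot be extended to all fading networks. Section~\ref{sec:conc} concludes.

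We borrow several ideas. Timing by runs of heads comes from approximate counting \cite{morris,fm}, and ages have long been used as scheduling weights \cite{mmaw}. The ladder is sized by Fourier--Motzkin elimination, and the stability proof ends with the argument of Loynes \cite{loynes}. The converses are in the spirit of finite-memory inference \cite{hc,lr}.

\section{System Model}
\label{sec:model}

Consider a slotted network with $n$ integer-valued queues. The first $N$ of them, with $0\le N<n$, describe batteries. Battery $i$ has capacity $B_i$ and charge $b_i[t]$, and its queue is the deficit $q_i[t]=B_i-b_i[t]$. The remaining queues hold data, for instance one for each node and flow.

The environment $\omega[t]$ is a stationary ergodic process on a finite set $\Omega$, with marginal law $\pi$. It specifies the packet arrivals, the harvests, and a finite \emph{menu} of actions. An action is a collection of transmissions together with an energy bill for each battery. A transmission moves one packet to another data queue or out of the network. Every menu contains the idle action, which sends and spends nothing. Deleting transmissions from an action gives another action of the menu, with no larger bill.

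For a data queue, let $a_i$ be the number of exogenous arrivals, and let $s_i$ be the number of packets sent minus the number received. For a battery, let $-a_i$ be the harvest and $-s_i$ the energy spent. Then
\begin{equation}
q[t+1]=\bigl[q[t]+a[t]-s[t]\bigr]^+ .\label{eq:dyn}
\end{equation}
An action is \emph{feasible} if it uses only packets and energy present at the start of the slot. The projection in \eqref{eq:dyn} then only represents battery overflow.

Let $K\ge1$ be an integer bound on the packets sent by one queue, and on the harvest of one battery, in a slot. Let the integer $M\ge K$ bound all $|a_i|$ and $|s_i|$. Queue $i$ is \emph{short} if $q_i<K$; for $K=1$ this means empty. We write $\|\cdot\|$ for the $1$-norm. The letter $C$ denotes constants that depend only on $n$, $M$ and $|\Omega|$.

The network is \emph{stable} if
\begin{equation}
\lim_{Q\to\infty}\ \sup_{t\ge0}\ \Pr\{\|q[t]\|>Q\}=0 .\label{eq:stable}
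\end{equation}
Since the increments are bounded, this implies
\begin{equation}
\E\|q[t]\|=o(t).\label{eq:rate}
\end{equation}
Our policies achieve \eqref{eq:stable}, and our converses assume only \eqref{eq:rate}.

Let $S(\omega)$ be the set of vectors $s$ in the menu. For $y\ge0$, define
\[
G(y,\omega)=\max_{s\in S(\omega)}y\cdot(s-a(\omega)),\qquad g(y)=\E\, G(y,\omega[0]).
\]
We say that the inputs have \emph{slack} $\epsilon\in(0,1]$ if
\begin{equation}
g(y)\ge\epsilon\|y\|\quad\text{for all }y\ge0 .\label{eq:slack}
\end{equation}
By the minimax theorem, this means that some randomized choice from the menus has $\E[s_i-a_i]\ge\epsilon$ for all $i$. It is the strict feasibility condition of \cite{source}. Conversely, if $g(y)<0$ for some $y\ge0$, then $y\cdot q[t]$ grows linearly under every policy.

Finally, let $\Delta[t]$ be the $1$-norm distance between $\pi$ and the empirical law of $\omega[t],\dots,\omega[t+L-1]$, and put $\delta(L)=\E\Delta[0]$. The ergodic theorem gives $\delta(L)\to0$. For i.i.d.\ inputs, $\delta(L)\le\sqrt{|\Omega|/L}$.

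\subsection{Finite-State Controllers}

A \emph{controller with $m$ states} has an internal state $z$ taking $m$ values, so it uses $\log_2m$ bits. In each slot it sees the menu and the truncated values $\min\{q_i,K\}$ and $\min\{b_i,M\}$. It draws a feasible action and its next state from a time-invariant law that depends on $z$ and on this observation. It is \emph{input-aware} if its next state may also depend on the arrivals and harvests of the slot.

The \emph{resolution} $\beta$ of a controller is the smallest positive probability that it assigns to a pair of action and next state. Tossing one fair coin per slot gives $\beta\ge1/2$.

\begin{remark}\label{rem:source}
Consider the SBP-EH policy of \cite{source} with zero weights, on one node linked to its destination. Its multiplier $\gamma$ follows the queue, except that it is pushed down whenever it exceeds a threshold $\bar\gamma\ge1$. The node transmits only if $\gamma\ge1$. Hence $q-\gamma$ never decreases, and it grows by at least one at each reset. Let the arrivals be i.i.d.\ with $\Pr\{a[t]\ge2\}>0$. Any $\lfloor\bar\gamma\rfloor+1$ consecutive slots with $a[t]\ge2$ force a reset, so $q[t]$ grows linearly at any load. The optimal multipliers are zero here. Thus the stability corollary of \cite{source} does not hold as stated, and we do not use it.
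\end{remark}

\section{Joint Routing and Scheduling Algorithm}
\label{sec:alg}

\subsection{Reset Backpressure with Energy Harvesting (RBP-EH)}

We first fix the values that the multipliers may take. Define
\begin{align*}
D_1&=2M, & D_{i+1}&=2D_i^2,\\
h_1&=1, & h_{i+1}&=D_{i+1}h_i,\\
P_n&=h_n, & P_i&=2D_i\textstyle\sum_{l>i}P_l\quad(i<n).
\end{align*}
Then $J_i=P_i/h_i$ is a positive integer. Queue $i$ occupies a \emph{rung} $j_i\in\{0,\dots,J_i\}$, and its multiplier is $\gamma_i=h_ij_i$. These values depend only on $n$ and $M$. Put $R_i=J_1+\dots+J_{i-1}$ and $R=R_{n+1}$.

The only parameter is a power of two, $L=2^\ell$. Each queue watches a fair coin that is tossed once per slot, independently of the environment. Queues may share a coin or use independent ones. The \emph{mark} $\xi_i[t]$ is the largest $k\le R$ such that the last $2\ell k$ tosses were all heads. Thus
\begin{equation}
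\Pr\{\xi_i[t]\ge k\}=L^{-2k},\qquad 0\le k\le R.\label{eq:mark}
\end{equation}
Algorithm~\ref{alg} gives the policy.

\begin{algorithm}[t]
\caption{Reset Backpressure with Energy Harvesting.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} Set $j_i[-1]:=J_i$ for all $i$, and $t:=0$.
\State \textbf{Step 1:} If queue $i$ is short, set $j_i[t]:=0$. Otherwise, set
\Statex \quad $j_i[t]:=\max\bigl\{j_i[t-1],\ \min\{J_i,\ \xi_i[t]-R_i\}\bigr\}$.
\State \textbf{Step 2:} With $\gamma_i[t]:=h_ij_i[t]$, choose an action that maximizes $\gamma[t]\cdot s$ over the menu and sends no packet from a queue on rung $0$.
\State \textbf{Step 3:} If this action draws on a battery with $b_i[t]<M$, idle. Otherwise, execute it.
\State \textbf{Step 4:} Set $t:=t+1$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

The choice in Step 2 exists, because deleting the transmissions out of a queue with $\gamma_i=0$ cannot lower $\gamma\cdot s$. With a shared coin, the controller stores the rungs and the current run of heads, capped at $2\ell R$. It therefore has
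\begin{equation}
(2\ell R+1)\prod_i(J_i+1)\le C\log_2 L\label{eq:states}
\end{equation}
states. If biased randomness is available, the marks can instead be drawn independently in each slot with law \eqref{eq:mark}. The analysis is the same, and the number of states is then independent of $L$.

\subsection{Gated RBP-EH for Unit-Rate Networks}
\label{sec:gated}

In the model of \cite{source}, each node $v$ may send one packet per slot to any neighbor, at the cost of one unit of energy and without interference. For this model we give a variant that works with any integer capacities $B_v\ge1$. Let $e_v[t]$ be the harvest. Each node runs a shadow battery that spends whenever it can:
\begin{align*}
\chi_v[t]&=\I\{\hat b_v[t]\ge1\},\qquad \hat b_v[0]=b_v[0],\\
\hat b_v[t+1]&=\min\{B_v,\ \hat b_v[t]-\chi_v[t]+e_v[t]\}.
\end{align*}
The node may transmit only when $\chi_v[t]=1$. By induction $b_v[t]\ge\hat b_v[t]$, so the energy is always available.

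We run Algorithm~\ref{alg} on the data queues alone, with $N=0$, $K=1$ and environment $(a[t],\chi[t])$. Step 2 then separates over the nodes. A node with an open gate serves the flow and neighbor with the largest positive multiplier difference.

\section{Causality and Stability Analysis}
\label{sec:stab}

In this section, we take the coin sequences to be two-sided, so that the marks are stationary. Starting the run counters at zero amounts to conditioning on tails at time $-1$. This multiplies our bounds on probabilities and means by at most $2^n$.

Assume that $L$ exceeds a large enough constant $C$, and put
\[
A_k=L^{2k+1}.
\]
Call slot $t$ \emph{regular} if, for all $i$ and all $1\le k\le R$, a mark $\xi_i\ge k$ occurs among the last $\lfloor A_k/(4M)\rfloor$ slots up to and including $t$.

\begin{lemma}\label{lem:reg}
A slot is irregular with probability at most $L^{-2R-2}$. In a regular slot, a queue on rung $j<J_i$ satisfies $q_i\le A_{R_i+j+1}$.
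\end{lemma}
\begin{proof}
Marks spaced $2\ell R$ slots apart are independent. So a given window fails with probability at most $\exp(-L/(C\ell))$, and a union bound gives the first claim.

For the second, let $k=R_i+j+1$. Since the queue started on its top rung, it has been short at some time. No mark $\xi_i\ge k$ has occurred after the last such time, which is therefore less than $A_k/(4M)$ slots ago. A queue grows by at most $2M$ per slot, so $q_i\le K+A_k/2\le A_k$.
\end{proof}

\subsection{Energy Causality}

As in \cite{source}, a large battery multiplier prevents spending.

\begin{proposition}[Energy Causality]\label{prop:causal}
Algorithm~\ref{alg} executes only feasible actions. If $B_i\ge A_R+M$ for all $i\le N$, then the action of Step 2 is executed in every regular slot.
\end{proposition}
\begin{proof}
A queue that sends packets is not short, and Step 3 protects the batteries. This proves feasibility.

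If battery $i$ is on its top rung, any action that draws on it has $\gamma\cdot s\le-P_i+M\sum_{l>N}P_l<0$. Such an action is worse than idling and is not chosen. If the battery is on a lower rung and the slot is regular, then $q_i\le A_R$ by Lemma~\ref{lem:reg}, and so $b_i\ge M$.
\end{proof}

\subsection{Queue Stability}

The multipliers $\gamma$ do not approximate the queue lengths, so the usual quadratic drift argument is unavailable. Instead, we construct \emph{virtual multipliers} $y$ with three properties. The chosen action is also optimal for $y$; the vector $y$ varies slowly; and $y$ is nearly the gradient of a potential. The virtual multipliers appear only in the proof.

Let $\mathcal F_i$ be the set of linear forms
\[
f(y)=-\frac1{c_i}\sum_{l>i}c_ly_l ,
\]
where $c_i,\dots,c_n$ are integers of absolute value at most $D_i$, and $c_i\ne0$. It contains the zero form. The difference of two such forms is a form with integer coefficients bounded by $D_{i+1}$, divided by a positive integer at most $D_i^2$. All $\gamma_l$ with $l>i$ are multiples of $h_{i+1}$. Hence, for $f,f'\in\mathcal F_i$,
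\begin{equation}
f(\gamma)\neq f'(\gamma)\ \Longrightarrow\ |f(\gamma)-f'(\gamma)|\ge2h_i .\label{eq:gap}
\end{equation}

For $0\le j\le J_i$, let $f_{i,j}\in\mathcal F_i$ be a form whose value at $\gamma$ is largest among those not exceeding $h_ij$. We make this choice depend only on the rungs of the queues $l>i$. By \eqref{eq:gap}, we may take $f_{i,0}=f_{i,1}=0$. Let $f_{i,J_i+1}$ be the constant $P_i$.

With the ramp $\psi(u)=\min\{1,(u-1)^+\}$, define successively for $i=n,\dots,1$
\begin{align}
\phi_i(x)&=f_{i,j}(y)+\psi\Bigl(\frac{x}{A_{R_i+j}}\Bigr)\bigl(f_{i,j+1}(y)-f_{i,j}(y)\bigr),\nonumber\\
y_i&=\phi_i(q_i),\label{eq:virtual}
\end{align}
where $j=j_i$. The forms involve only $y_{i+1},\dots,y_n$, so the definition is not circular.

\begin{lemma}\label{lem:conform}
We have $0\le\phi_i\le P_i$, and $\phi_i=0$ on rung $0$. Every maximizer of $\gamma\cdot s$ over a menu also maximizes $y\cdot s$ over that menu.
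\end{lemma}
\begin{proof}
We prove by downward induction on $i$ the bounds on $\phi_i$, together with the implication
\begin{equation}
\sum_{l\ge i}c_l\gamma_l\ge0\ \Longrightarrow\ \sum_{l\ge i}c_ly_l\ge0\label{eq:conform}
\end{equation}
for all integers $|c_l|\le D_i$. The case $i=n+1$ is empty. The hypothesis for $i+1$ covers $c_i=0$. It also shows that, for $f,f'\in\mathcal F_i$,
\begin{equation}
f(\gamma)\le f'(\gamma)\ \Longrightarrow\ f(y)\le f'(y).\label{eq:order}
\end{equation}
Moreover, $|f(\gamma)|$ and $|f(y)|$ are at most $D_i\sum_{l>i}P_l<P_i$. With $j=j_i$, it follows that
\[
0\le f_{i,j}(y)\le\phi_i\le f_{i,j+1}(y)\le P_i .
\]

For $c_i>0$, we must show that $f(\gamma)\le\gamma_i$ implies $f(y)\le y_i$. In this case $f(\gamma)\le f_{i,j}(\gamma)$, and \eqref{eq:order} applies.

For $c_i<0$, we must show that $f(\gamma)\ge\gamma_i$ implies $f(y)\ge y_i$. In this case $j<J_i$, and $f_{i,j+1}(\gamma)\le\gamma_i+h_i\le f(\gamma)+h_i$. By \eqref{eq:gap}, $f_{i,j+1}(\gamma)\le f(\gamma)$, and \eqref{eq:order} applies again.

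Finally, take $i=1$ in \eqref{eq:conform} and let $c$ be the difference of two vectors of the menu.
\end{proof}

Define the potential
\[
V[t]=\begin{cases}\sum_i\int_0^{q_i[t]}\phi_i(x)\,dx,& t\text{ regular},\\ P\cdot q[t],&\text{otherwise.}\end{cases}
\]
On the top rung, $\phi_i(x)=P_i$ for $x\ge2A_{R_{i+1}}$. On the other rungs, $q_i\le A_{R_{i+1}}$ in regular slots. Therefore
\begin{equation}
|V[t]-P\cdot q[t]|\le CA_R .\label{eq:Vq}
\end{equation}

The errors caused by the policy will be charged to the process
\[
\zeta[t]=\frac1L+A_R\I\{t\text{ irregular}\}+\sum_{i=1}^n\sum_{k=1}^RA_{k-1}\I\{\xi_i[t]\ge k\}.
\]
It is stationary and ergodic, and it depends only on the coins. By \eqref{eq:mark} and Lemma~\ref{lem:reg},
\begin{equation}
\zeta[t]\le CA_R,\qquad \E\zeta[t]\le C/L .\label{eq:zeta}
\end{equation}

\begin{lemma}\label{lem:drift}
Let $B_i\ge A_R+M$ for $i\le N$. On every sample path, and for all $0\le t_0\le t$,
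\[
V[t]-V[t_0]\le CA_R+\sum_{u=t_0}^{t-1}\Bigl(C\zeta[u]+C\Delta[u]-g(y[u])\Bigr).
\]
\end{lemma}
\begin{proof}
All sums over $u$ run from $t_0$ to $t-1$. Call a quantity \emph{negligible} if it is at most $CA_R+C\sum_u\zeta[u]$.

\emph{Rung changes.} An upward move of queue $l$ requires a mark $\xi_l\ge R_l+1$, and any two resets are separated by an upward move. So the number of its rung changes is at most one plus twice the number of such marks. Consequently,
\begin{equation}
\text{a cost $CA_{R_l}$ per rung change of $l$ is negligible.}\label{eq:charge}
\end{equation}

\emph{Slow variation.} Suppose that no queue $l\ge i$ changes rung between $u$ and $u+1$. The forms in \eqref{eq:virtual} are then fixed and $C$-Lipschitz. Also, $\phi_i$ is $C/A_{R_i+1}$-Lipschitz in $x$, because it vanishes on rung $0$. Downward induction gives
\begin{equation}
|y_i[u+1]-y_i[u]|\le C/A_{R_i+1}.\label{eq:slow}
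\end{equation}
In any other slot the change is at most $C$. Since $L=A_0\le A_{R_l}$, it follows from \eqref{eq:charge} that
\begin{equation}
L\sum_u\|y[u+1]-y[u]\|\ \text{ is negligible.}\label{eq:tv}
\end{equation}

\emph{One step of the potential.} Let $u$ and $u+1$ be regular. We update the $i$-th integral in three stages.

First, move its upper limit to $q_i[u+1]$. This changes it by $y_i[u](q_i[u+1]-q_i[u])$, up to an error $C/A_1$.

Second, update the rungs and virtual multipliers of the queues $l>i$. Only a range of $x$ of length $CA_{R_{i+1}}$ is affected, by the two observations preceding \eqref{eq:Vq}. If none of these queues changes rung, then \eqref{eq:slow} bounds the error by $CA_{R_{i+1}}/A_{R_{i+1}+1}=C/L^2$. If some queue $l>i$ does, the error is at most $CA_{R_{i+1}}\le CA_{R_l}$, which is covered by \eqref{eq:charge}.

Third, update the rung of queue $i$ from $j$ to $j'$. At a reset, $q_i[u+1]<K$, so the error is at most $C$ and is covered by \eqref{eq:charge}. At an upward move, put $k=R_i+j'$, so that $\xi_i[u+1]\ge k$. If $j\le j'-2$, then $q_i[u+1]\le A_{k-1}+2M$ by Lemma~\ref{lem:reg}. If $j=j'-1$, then $q_i[u+1]\le A_k+2M$, and the old and new integrands both equal $f_{i,j'}(y)$ on $[2A_{k-1},A_k]$. In either case the error is at most $CA_{k-1}$, which is covered by $\zeta[u+1]$.

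If $u$ or $u+1$ is irregular, then \eqref{eq:Vq} bounds the whole error by $CA_R$. Hence, up to a negligible term,
\[
V[t]-V[t_0]\le\sum_uy[u]\cdot(q[u+1]-q[u]).
\]
The projection in \eqref{eq:dyn} acts only on short queues, for which $y_i=0$. By Proposition~\ref{prop:causal} and Lemma~\ref{lem:conform}, the summand thus equals $-G(y[u],\omega[u])$ in regular slots. In irregular slots it differs from this by at most $C$.

\emph{Averaging.} On the range of $y$, the function $G$ is bounded by $C$ and is $C$-Lipschitz. By the definition of $\Delta$,
\[
g(y[u])\le\frac1L\sum_{r=0}^{L-1}G(y[u],\omega[u+r])+C\Delta[u].
\]
For each $r<L$, shifting the index gives
\begin{multline*}
\sum_uG(y[u],\omega[u+r])\le\sum_uG(y[u],\omega[u])\\+CL+CL\sum_u\|y[u+1]-y[u]\| .
\end{multline*}
The last two terms are negligible by \eqref{eq:tv}. Combining the last three displays proves the lemma.
\end{proof}

\begin{theorem}[Queue Stability]\label{thm:main}
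There is a constant $C_0$, depending only on $n$, $M$ and $|\Omega|$, with the following property. Let the inputs be stationary ergodic with slack $\epsilon$, and suppose that
\[
\frac1L+\delta(L)\le\frac{\epsilon}{C_0},\qquad B_i\ge L^{2R+1}+M\quad(i\le N).
\]
Then RBP-EH is stable from every initial state.

In particular, one value $L=O(\epsilon^{-2})$ serves all i.i.d.\ inputs with slack $\epsilon$. With this value and one shared fair coin, the controller has $O(\log(2/\epsilon))$ states, and
\[
\sup_t\E\|q[t]\|\le C\|q[0]\|+C\epsilon^{-C}.
\]
\end{theorem}
\begin{proof}
Call slot $u$ heavy if $\max_iq_i[u]\ge2A_R$. In a heavy regular slot, a longest queue is on its top rung and has $y_i=P_i\ge1$. Then $g(y[u])\ge\epsilon$ by \eqref{eq:slack}. In an irregular slot, $g(y[u])\ge0$ and $\zeta[u]\ge1$. So $g(y[u])\ge\epsilon-\zeta[u]$ in every heavy slot.

Given $t$, let $t_0\in[0,t]$ be smallest such that all slots in $[t_0,t)$ are heavy. Then $\|q[t_0]\|\le\|q[0]\|+CA_R$. Lemma~\ref{lem:drift} and \eqref{eq:Vq} give
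\begin{equation}
\|q[t]\|\le C\|q[0]\|+CA_R+Y_\zeta[t]+Y_\Delta[t],\label{eq:loynes}
\end{equation}
where, for $X\in\{\zeta,\Delta\}$,
\[
Y_X[t]=\sup_{t_0\le t}\ \sum_{u=t_0}^{t-1}\Bigl(CX[u]-\frac\epsilon2\Bigr)
\]
and the supremum extends over the infinite past. For $C_0$ large, the summands have mean at most $-\epsilon/4$, by \eqref{eq:zeta} and the assumption on $L$. By the ergodic theorem, $Y_X[t]$ is finite almost surely, and its law does not depend on $t$. This proves \eqref{eq:stable}.

For i.i.d.\ inputs, use $\delta(L)\le\sqrt{|\Omega|/L}$ and \eqref{eq:states}. To bound the mean, split the summands of $Y_X$ into residue classes modulo $2A_R$. Within a class they are i.i.d.\ and bounded by $CA_R$. The maximum of a random walk with drift $-d<0$ and step variance $\sigma^2$ has mean at most $\sigma^2/(2d)$ \cite{kingman}. Hence $\E Y_X\le CA_R^3/\epsilon$.
\end{proof}

We now return to the model of \cite{source}, where no condition on the batteries is needed.

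\begin{corollary}[Batteries of Any Size]\label{cor:gated}
Consider the network of Section~\ref{sec:gated}, with jointly stationary ergodic, bounded, integer arrivals and harvests. The limits $\mu_v=\lim_t\frac1t\sum_{u<t}\chi_v[u]$ exist almost surely and are deterministic. Let $\lambda_v^k$ be the arrival rate of flow $k$ at node $v$. Consider link rates $r_{vw}^k\ge0$ such that, for all nodes $v$ and data queues $(v,k)$,
\begin{equation}
\sum_{k,w}r_{vw}^k\le\mu_v,\qquad \lambda_v^k+\epsilon\le\sum_w(r_{vw}^k-r_{wv}^k).\label{eq:lp}
\end{equation}
If \eqref{eq:lp} is feasible for some $\epsilon\in(0,1]$, gated RBP-EH is stable for all large $L$. For i.i.d.\ inputs, $L\ge C(\bar B/\epsilon)^2$ suffices, where $\bar B=1+\sum_vB_v$. If \eqref{eq:lp} is infeasible for $\epsilon=0$, no policy is stable.
\end{corollary}
\begin{proof}
The shadow recursion is monotone. Starting it empty further and further in the past yields a stationary solution that is a function of past harvests, and so is jointly ergodic with the arrivals.

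The gap between two solutions never grows, and it shrinks whenever their gates differ. Hence the gates of node $v$ differ from the stationary ones in at most $B_v$ slots. This gives the limits $\mu_v$. It also shows that any sum of the $\Delta[u]$ differs from its stationary counterpart by at most $2\bar B$.

Feasibility of \eqref{eq:lp} is exactly slack $\epsilon$ for the stationary gated network. The pathwise bound \eqref{eq:loynes} therefore gives stability.

For i.i.d.\ inputs, changing the inputs of one slot, or the initial charges, alters the gated environment in at most $\bar B$ slots. The Efron--Stein inequality then gives $\delta(L)\le C\bar B/\sqrt L$.

For the converse, let $X[t]$ count the transmissions of node $v$ before slot $t$ under any policy, and let $\hat X[t]=\sum_{u<t}\chi_v[u]$. We claim that $X\le\hat X$ and $X+b_v\le\hat X+\hat b_v$. Both follow by induction from
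\begin{align*}
X[t+1]&\le\min\{X[t]+1,\ X[t]+b_v[t]\},\\
(X+b_v)[t+1]&=\min\{X[t+1]+B_v,\ (X+b_v+e_v)[t]\},
\end{align*}
since the shadow satisfies both relations with equality.

If \eqref{eq:lp} is infeasible for $\epsilon=0$, the gated network has $g(y)<0$ for some $y\ge0$. Here $g(y)=\sum_v\mu_vd_v-y\cdot\lambda$, where $d_v\ge0$ is the largest decrease of $y\cdot q$ that node $v$ can cause in one slot. By the claim, $\liminf_t y\cdot q[t]/t\ge-g(y)>0$.
\end{proof}

\begin{remark}
These results concern fundamental limits. The number of rungs is doubly exponential in $n$, and so is the degree of the polynomial bounds on backlog and battery size in Theorem~\ref{thm:main}. The policy of \cite{hn} uses far smaller batteries, at the price of tracking the queues exactly.
\end{remark}

\section{Memory Requirements}
\label{sec:mem}

In RBP-EH, only the counter of consecutive heads grows as $\epsilon\to0$. We first show that this growth is unavoidable. We then show that a small battery under fading is exponentially more expensive.

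\subsection{A Matching Lower Bound}

Consider two data queues, initially empty, and no energy constraint. In each slot we may serve any integer vector $0\le s\le q$ that is dominated by one of
\[
(1,4),\qquad(3,3),\qquad(4,1).
\]
All arrivals are independent, with $a_i[t]\sim\mathrm{Binomial}(5,\lambda_i/5)$. Every action satisfies $s_1+2s_2\le9$ and $2s_1+s_2\le9$, which are the two sloped faces of the capacity region.

The idea is as follows. Near the second face, the controller must let queue 2 build up after it runs short. It then does so occasionally near the first face as well, where each such mistake costs an amount proportional to the backlog.

Fix a controller with $m$ states, resolution $\beta$, and any truncation level $K\ge4$. Put $\alpha=10^{-10}\beta$, $H=K+4m$, and
\[
T=\begin{cases}40m(K+m^2)&\text{if it is input-aware},\\ 10mK&\text{otherwise.}\end{cases}
\]
For $\lambda\in[1/2,4]^2$, the pair $(q,z)$ is a Markov chain. Its possible transitions do not depend on $\lambda$, and each has probability at least $\alpha$.

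While both queues are at least $K$, the state $z$ moves on a fixed \emph{interior graph}, whose edges are labeled by actions and arrivals. If both queues are at least $H$, every walk of at most $m$ edges in this graph can be realized. Call a closed communicating class of the graph \emph{rising} if one of its edges has $s_2\le2$.

\begin{lemma}\label{lem:escape}
Let $\epsilon\le\alpha^{7T}$, and suppose that \eqref{eq:rate} holds for $\lambda'=(3.5-\epsilon,\,2-\epsilon)$. From every reachable state with $q_1\ge K+4T$ and $q_2<K$, some sequence of at most $T$ transitions leads to a state with $q_2>H$ and $z$ in a rising class.
\end{lemma}
\begin{proof}
Consider the \emph{half-plane chain} on configurations $(q_2,z)$, in which queue 1 is always reported as $K$. A \emph{target} is a configuration with $q_2\ge K$ and $z$ in a rising class.

\emph{A target is reachable.} Suppose not, and run the half-plane chain under $\lambda'$ from any configuration reachable from the given one. Whenever $q_2\ge H$, no rising class can be reached from $z$ in the interior graph. Thus, after a time of mean at most $m\alpha^{-m}$, either $q_2<H$ or $z$ lies in a closed class that always has $s_2\ge3$. In such a class, $q_2$ has drift at most $-1$. So, from height $h$, the time to fall below $H$ has mean at most $h+6m\alpha^{-m}$ and finite variance.

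Divide time into cycles. A cycle starts with $q_2<H$, runs for $H$ slots, and then continues until $q_2<H$. Its mean length is at most $7H+6m\alpha^{-m}\le\alpha^{-2H}$. With probability at least $\alpha^H$, its first $H$ slots bring no arrivals. One of them then has $s_2=0$, and hence $2s_1+s_2\le8$. Since $2\lambda_1'+\lambda_2'=9-3\epsilon$, Wald's identity shows that $2q_1+q_2$ gains on average at least
\[
\alpha^H-3\epsilon\alpha^{-2H}>0
\]
per cycle. Cycles start from finitely many configurations. By the strong law for martingales, the net increment of $q_1$ therefore grows linearly, almost surely.

Hence, if $q_1$ is initially large enough, the true chain agrees with the half-plane chain forever with probability at least $1/2$. Repeated arrivals $(5,0)$ make $q_1$ arbitrarily large while keeping the configuration in a finite set. So $q_1$ grows linearly with positive probability, which contradicts \eqref{eq:rate}.

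\emph{The path can be made short.} Suppose first that the controller is not input-aware. Along a path to a target, replace $q_2$ by $\min\{q_2,K\}$. Each new increment lies between zero and the old one, so it is produced by some admissible arrival. The observations are unchanged. After removing loops, the path has length at most $m(K+1)$.

For an input-aware controller, we use hill cutting, as for one-counter automata \cite{vp}. Take a shortest path that ends either at a target, or at a configuration with $q_2\ge H$ from whose $z$ a rising class can be reached in the interior graph. Its last stretch in $\{q_2\ge K\}$ has height at most $H+4$.

Consider an earlier stretch, and a level $l\ge K+4$ below its peak. Record the pair $(z,l-q_2)$ at the last time before the peak, and at the first time after it, with $q_2\le l$. There are at most $25m^2$ possible records. If two levels $l<l'$ had the same record, the piece above $l'$ could be lowered by $l'-l$ and substituted for the piece above $l$. This would shorten the path. Thus all heights are at most $K+4+25m^2$, and the length is at most $m(K+5+25m^2)$. At most $m$ more steps reach a target.

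In both cases, $4m+1$ further slots with $a_2=5$ give $q_2>H$. The total length is at most $T$, so $q_1\ge K$ throughout and the path is valid for the true chain.
\end{proof}

\begin{theorem}[Memory Lower Bound]\label{thm:lower}
If the controller satisfies \eqref{eq:rate} for every $\lambda$ with slack $\epsilon$, then
\[
\log(1/\epsilon)\le7T\log(10^{10}/\beta).
\]
In particular, no finite-state controller, input-aware or not, stabilizes the whole interior of the capacity region of this network.
\end{theorem}
\begin{proof}
Suppose that $\epsilon\le\alpha^{7T}$. Since $\lambda'$ has slack $\epsilon$, Lemma~\ref{lem:escape} applies. We now run the controller under
\[
\lambda=(1+2\nu-\epsilon,\ 4-\nu-\epsilon),\qquad\nu=\alpha^{3T},
\]
which also has slack $\epsilon$. Define the waste $W=9-s_1-2s_2\ge0$. By \eqref{eq:rate}, the long-run averages of $\E W$ and $\E[4-s_2]$ are $3\epsilon$ and $\nu+\epsilon$. We derive incompatible bounds on
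\[
\Sigma=\limsup_{t\to\infty}\frac1t\sum_{u<t}\E\bigl[q_1[u]\,\I\{\min\nolimits_iq_i[u]<K\}\bigr].
\]

\emph{Upper bound.} Suppose that $q_2[u]<K$ and $x=q_1[u]\ge20T$. With probability at least $\alpha^T$, the chain follows the path of Lemma~\ref{lem:escape}. From there, run $\lceil x/(8m)\rceil$ blocks of $m$ slots, stopping early if a block would start with $q_2\le H$. Let $I_u$ be the set of slots in the blocks that are run; in all other cases let $I_u$ be empty. Both queues are at least $K$ throughout $I_u$, so $z$ stays in the rising class.

With conditional probability at least $\alpha^m$, a block contains an action with $s_2\le2$, which has $W\ge2$. The increment of $q_2$ over a block is bounded by $5m$. Its conditional mean is at least $2\alpha^m-m(\nu+\epsilon)\ge\alpha^m$.

Put $\eta=\alpha^m/(25m^2)$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the process $e^{-\eta q_2}$ is a supermartingale along the blocks. So all blocks are run with probability at least $1-e^{-\eta}\ge\eta/2$. Given the state at $u$, the expected waste in $I_u$ is therefore at least
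\[
\alpha^T\cdot\frac\eta2\cdot\frac{x}{8m}\cdot2\alpha^m\ge\alpha^{2T}x .
\]

If $v\in I_u$, the last slot before $v$ with $q_2<K$ lies in $[u,u+T)$. Hence a slot belongs to at most $T$ of the sets $I_u$. Also $I_u\subseteq[0,2u+2T]$, because $x\le5u$. The slots considered so far thus contribute at most $6T\epsilon\alpha^{-2T}$ to $\Sigma$.

The remaining terms have $q_1[u]<20T$. Whenever a queue is below $K$, with probability at least $\alpha^K$ the next $K$ slots bring no arrivals, and one of them then has $W\ge1$. So these terms contribute at most $20T\cdot3\epsilon K\alpha^{-K}$. Altogether,
\begin{equation}
\Sigma\le\epsilon\alpha^{-3T}\le\alpha^{4T}.\label{eq:sigup}
\end{equation}

\emph{Lower bound.} Let $\mathcal G$ be the set of states in which both queues are at least $K$ and only the action $(1,4)$ can be reached from $z$ in the interior graph. From any other state, an action different from $(1,4)$ occurs within $H$ slots with probability at least $\alpha^H$. Indeed, if $\min_iq_i<H$, it suffices that there are no arrivals. Otherwise, it suffices to follow a walk of at most $m$ edges.

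Since $\I\{s\ne(1,4)\}\le(4-s_2)+W$, the long-run expected fraction of time outside $\mathcal G$ is at most $H\alpha^{-H}(\nu+4\epsilon)\le1/2$.

The chain leaves $\mathcal G$ only when a queue falls below $K$. Therefore $F=q_1\I_{\mathcal G}$ satisfies
\begin{multline*}
F[u+1]-F[u]\ge\I_{\mathcal G}[u]\,(a_1[u]-1)\\-q_1[u+1]\,\I\{\min\nolimits_iq_i[u+1]<K\}.
\end{multline*}
Take expectations, sum over $u$, and use $\E F[t]=o(t)$. This gives $\Sigma\ge(2\nu-\epsilon)/2\ge\alpha^{3T}/2$, which contradicts \eqref{eq:sigup}.
\end{proof}

\begin{corollary}[Optimal Memory]
In this network, fix $K\ge4$ and allow one fair coin per slot. As $\epsilon\to0$, the least memory that stabilizes all rates with slack $\epsilon$ is $\log_2\log(1/\epsilon)+O(1)$ bits. For input-aware controllers it is $\Theta(\log\log(1/\epsilon))$ bits.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main}, for $N=0$, with Theorem~\ref{thm:lower}.
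\end{proof}

\subsection{A Unit Battery Under Fading}

Consider one data queue and a battery of capacity one. In each slot, one unit of energy carries up to $r$ packets, where $r$ is $1$ or $3$ with equal probability and is seen before acting. One unit is harvested with probability $p\in(0,1)$, and the arrivals are $\mathrm{Binomial}(4,\lambda/4)$. All these variables are independent. The proof below shows that the capacity of this link is
\[
\mu(p)=\max\{2p,\ 3p/(1+p)\}.
\]

\begin{theorem}\label{thm:battery}
Allow input-aware controllers with any resolution and any $K\ge3$. As $\epsilon\to0$, the least number of states that stabilizes this link for all $(p,\lambda)$ with $\lambda\le\mu(p)-\epsilon$ is $\Theta(1/\epsilon)$.
\end{theorem}
\begin{proof}
Write $\mu=\mu(p)$, $\tau=(1-p)\mu/p$ and $d=|p-1/2|$. Direct computation gives
\[
\E(r-\tau)^+=\mu,\qquad\tau\le3,\qquad2d\le|1-\tau|\le4d,
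\]
with $\tau<1$ exactly when $p>1/2$.

Let $x\le b$ be the energy spent and $s\le rx$ the service. Define the regret
\[
\rho=b(r-\tau)^+-(s-\tau x)\ge0 .
\]
In stationarity, or in long-run averages, the battery balance is $\E b=p+(1-p)\E[b-x]$. Equivalently, $\mu\E b+\tau\E x=\mu$. Since $r$ is independent of $b$,
\begin{equation}
\E s=\mu-\E\rho .\label{eq:regret}
\end{equation}
Spending exactly when $b=1$ and $r\ge\tau$ offers service at rate $\mu$, so $\mu$ is the capacity.

\emph{Lower bound.} Let $\epsilon\le1/100$, $p^\pm=1/2\pm10\epsilon$ and $\lambda^\pm=\mu(p^\pm)-\epsilon$. While $q\ge K$, the pair $(z,b)$ is a Markov chain on at most $2m$ states, with the same graph under both laws. Slots with four arrivals increase $q$. So some closed class can be reached with $q$ arbitrarily large.

Under either law, the stationary service rate in this class must be at least the arrival rate. Otherwise $q$ would grow linearly with positive probability. By \eqref{eq:regret}, $\E^\pm\rho\le\epsilon$ in this class.

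Let $E$ be the event $\{b=1,r=1,x=1\}$. Under $p^-$ it incurs regret at least $20\epsilon$, so $\Pr^-(E)\le1/20$. Under $p^+$, the same bound holds for $\{b=1,r=1,x=0\}$. Since $\Pr^+\{b=1,r=1\}\ge1/4$, we obtain $\Pr^+(E)\ge1/5$.

On the other hand, the one-slot probabilities under the two laws differ by a factor of at most $e^{c\epsilon}$, for an absolute constant $c$. By the Markov chain tree theorem \cite{lr}, each stationary probability is a ratio of two polynomials in the transition probabilities, with nonnegative coefficients and degree less than $2m$. Therefore
\[
4\le{\textstyle\Pr^+}(E)/{\textstyle\Pr^-}(E)\le e^{(4m+1)c\epsilon},
\]
and so $m=\Omega(1/\epsilon)$.

\emph{Upper bound.} Let $k=\lceil1/\epsilon\rceil$. Keep a counter $z\in\{1,\dots,2k\}$ that moves up after a harvest and down otherwise, saturating at both ends. When $b=1$, spend if $r=3$ or $z>k$, whatever the queue length.

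The stationary law of $z$ is proportional to $(p/(1-p))^z$. So $z$ lies in the wrong half with probability at most $e^{-4kd}$. By \eqref{eq:regret}, the offered service $rx$ has mean at least
\[
\mu-4de^{-4kd}\ge\mu-\frac1{ek}>\lambda .
\]
The offered service is driven by an ergodic finite chain that does not depend on the queue. Stability follows from \cite{loynes}.
\end{proof}

\section{Conclusions}
\label{sec:conc}

In this work, we have shown that a fixed finite set of multiplier values brings backpressure arbitrarily close to capacity. This holds for finite multihop networks with stationary ergodic inputs and large batteries, and for unit-rate networks without interference with batteries of any size. What must grow near capacity is the time between multiplier increases. For i.i.d.\ inputs, generating these times from a fair coin costs $\log_2\log(1/\epsilon)+O(1)$ bits, and on a two-queue multirate network no controller with the same observations and coin can use fewer. Managing a unit battery under fading can cost exponentially more.

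Two questions are not settled here. Theorem~\ref{thm:lower} uses rates larger than one, so it does not show that the memory of the gated policy is optimal for unit-rate networks. We also do not know whether the optimal memory is compatible with a backlog of low polynomial order in $1/\epsilon$.

\end{document}
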